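# The Likelihood Threshold of Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian functional graphical model is usually fitted by replacing each curve with $M$ estimated principal component scores and maximizing a possibly penalized likelihood. We determine how large $M$ can be, given $n$ subjects, for a fixed graph $G$ and infinite dimensional curves. We assume finite mutual information between the curves, and nothing about eigenvalue decay, eigengaps or irrepresentability. The fit is consistent whenever $M\to\infty$ and $M=o(n)$. When $M$ is proportional to $n$ there is a sharp transition at $n=\rho(G)M$. Above it the maximum likelihood estimator exists and is stable, and the maximized likelihood has a deterministic limit. Below it a positive fraction of the fitted eigenvalues collapse to zero. Both the threshold and the limit are given by variational formulas involving free projections, and neither depends on the process. The threshold is the clique number for chordal graphs, equals two for chordless cycles, and is unbounded over bipartite graphs. Finally, the smallest sample size at which the estimator can exist is also asymptotically linear in $M$, but no algorithm can compare its slope with a given integer.

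*Some key words*: Functional data; Graphical models; Maximum likelihood threshold; Free probability; Undecidability.

## 1 Introduction

A functional graphical model describes conditional dependence among $p$ jointly Gaussian random functions $g_1,\ldots,g_p$. Two nodes are joined unless the corresponding functions are independent given the others. Qiao, Guo and James (2019) estimate this model in two steps. They extract $M$ principal component scores from each function, and then maximize a Gaussian likelihood with a group penalty, the *functional graphical lasso* (fglasso).

The truncation level is the central difficulty. Discarding scores creates spurious conditional dependence, so $M$ should be large. Yet the theory of Qiao et al. requires $M\asymp n^\alpha$ with $\alpha<1/6$, regularly spaced eigenvalues, and curves of finite intrinsic dimension. They leave open both the infinite dimensional case and the analysis of their criterion when it is applied to the correlation matrix of the scores. In this paper we ask how many components the likelihood can support.

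One possible approach is to regard the scores as $pM$ ordinary variables and use the theory of *maximum likelihood thresholds*. The bounds of Buhl (1993) place the required sample size between $\omega M$ and $(\mathrm{tw}+1)M$, where $\omega$ and $\mathrm{tw}$ are the clique number and treewidth of the graph. Sharper bounds come from matrix completion and rigidity theory (Uhler, 2012; Gross and Sullivant, 2018; Blekherman and Sinn, 2019; Bernstein et al., 2024). These results concern existence with probability one or with positive probability. They do not locate the transition for typical data, which could depend on the unknown covariance. They also do not describe scores estimated from the same sample.

We show that for functional data the transition occurs at a ratio $n/M=\rho(G)$ that depends on the graph alone. The proof has three ingredients. First, for independent curves the estimated scores span uniformly random subspaces, whatever the eigenvalues, and a change of measure carries sufficiently strong estimates over to dependent curves. Second, removing a small fraction of the subjects turns any near-degeneracy of the likelihood into one that occupies a positive fraction of the dimensions. Third, degeneracies of that size are detected by a limiting problem in free probability.

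The closest work on infinite dimensional curves is by Waghmare, Masak and Panaretos (2023), whose equivalence assumption we adopt. They regularize the correlation operator and obtain rates for growing $p$ under additional incoherence and source conditions. Zhao et al. (2024) study neighbourhood selection, and the preprint arXiv:2612.31809 studies score matching. Dey et al. (2022) derive the graph-constrained maximum likelihood estimator under partial separability. To our knowledge, none of this work identifies the breakdown point of the truncated likelihood. Our transition is similar in spirit to that of Candès and Sur (2020) for logistic regression.

Section 2 defines the estimator and the threshold. Section 3 presents the results, and Section 4 discusses their limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Functional Graphical Models

Let $(g_{i1},\ldots,g_{ip})$, $i=1,\ldots,n$, be independent copies of a mean zero Gaussian element of $L^2(\mathcal T)^p$, with $p$ fixed. Centering at the sample mean would only replace $n$ by $n-1$. Write the Karhunen–Loève expansions as
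$$g_{ij}=\sum_{k\ge1}\lambda_{jk}^{1/2}\xi_{ijk}\phi_{jk},$$
and let $R=(R_{jl})$ be the covariance operator of the standardized scores on $(\ell^2)^p$. Thus $R_{jj}=I$.**Condition 1** *Every $\lambda_{jk}$ is positive, $R-I$ is Hilbert–Schmidt, and $R$ has a bounded inverse $\Theta$.*

By the Feldman–Hájek theorem, the last two requirements say that the joint law is equivalent to the product of its marginals. The edge set of the functional graphical model is then $E=\{(j,l):j\ne l,\ \Theta_{jl}\ne0\}$; see Waghmare et al. (2023). We write $\mathbb P$ for the law of the sample, and $\mathbb P_0$ for its law when the nodes are independent with the same marginals.

### 2.2 The Truncated Likelihood

For $M\le n$, let $U_j\in\mathbb R^{n\times M}$ contain the leading eigenvectors of the matrix $(\langle g_{ij},g_{i'j}\rangle)_{i,i'}$. Its columns are the estimated scores, scaled to unit length. Put $N=pM$ and $U=(U_1,\ldots,U_p)$. The sample correlation matrix of the scores is $\widehat R=U^TU$.

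Fix a graph $G$ on $\{1,\ldots,p\}$. Let $\mathcal L$ be the space of symmetric $N\times N$ matrices whose blocks vanish at distinct non-adjacent pairs, and let $\mathcal L^+$ be its cone of positive semidefinite matrices. For $\gamma_n\ge0$, define $\widehat\Theta$ as the maximizer over positive definite $T\in\mathcal L$ of
$$Q_n(T)=\log\det T-\operatorname{tr}(\widehat RT)-\gamma_n\sum_{j\ne l}\|T_{jl}\|_F, \tag{1}$$
and put $\widehat\Sigma=\widehat\Theta^{-1}$. For complete $G$ this is the correlation form of the fglasso, equation (24) of Qiao et al. (2019). For $\gamma_n=0$ it is the maximum likelihood estimator (MLE).

The maximizer always exists if $\gamma_n>0$. The MLE exists if and only if there is no *stress*, by which we mean a non-zero $\Omega\in\mathcal L^+$ with $U\Omega=0$. In either case the optimality conditions give
$$\widehat\Sigma_{jj}=I,\qquad \|\widehat\Sigma_{jl}-\widehat R_{jl}\|_F\le\gamma_n\ \text{ on the edges of }G,\qquad \operatorname{tr}(\widehat R\widehat\Theta)\le N. \tag{2}$$

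### 2.3 The Limiting Problem

For $r>1$, let $P_1,\ldots,P_p$ be freely independent projections of trace $1/r$, generating a tracial von Neumann algebra $(\mathcal M,\tau)$. They model the projections $U_jU_j^T$ when $n/M\to r$. Define
$$\mathcal M_r=\{\Omega\in M_p(\mathcal M):\Omega_{jl}=P_j\Omega_{jl}P_l\},\qquad \tau_r(\Omega)=\frac rp\sum_j\tau(\Omega_{jj}),\qquad s=(P_jP_l)_{j,l}.$$
Let $\mathcal L_r^+$ consist of the positive elements of $\mathcal M_r$ that vanish on the non-edges of $G$. Set
$$f_G(r)=\inf\{\tau_r(s\Omega):\Omega\in\mathcal L_r^+,\ \tau_r(\Omega)=1\},$$
$$\ell_G(r)=\sup\{\tau_r(\log T-sT):T\in\mathcal L_r^+\text{ invertible in }\mathcal M_r\}.$$
The *likelihood threshold* of $G$ is
$$\rho(G)=\inf\{r>1:f_G(r)>0\}. \tag{3}$$

## 3 Theoretical Properties

Throughout, $M\to\infty$ and $\|\cdot\|$ is the operator norm. We begin with sublinear truncation.

**Theorem 1** *Suppose that Condition 1 holds, $G$ contains every edge of $E$, $M/n\to0$ and $\gamma_n\to0$. Then $\widehat\Theta$ exists with probability tending to one. After a random orthogonal change of basis within each node,*
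$$\|\widehat\Theta\oplus I-\Theta\|\to0$$
*in probability. Moreover, the fitted covariance and cross-covariance functions converge to the true ones in $L^2(\mathcal T^2)$, in probability.*

Block norms do not depend on the change of basis. Hence, taking $G$ complete, thresholding $\|\widehat\Theta_{jl}\|$ at any positive level below $\min_{(j,l)\in E}\|\Theta_{jl}\|$ recovers $E$ with probability tending to one.

The range $M=o(n)$ is the largest possible for operator norm consistency when $G$ has an edge. If $n/M\to r\in(1,\infty)$, Lemma 1 in the Appendix gives $\|\widehat R_{jl}\|_F^2/M\to1/r$ for $j\ne l$. Such a block cannot converge in norm to the compact operator $R_{jl}$, and by (2) neither can $\widehat\Sigma_{jl}$ on an edge.

Our main result describes the proportional regime. It does not require $G$ to be correctly specified.

**Theorem 2** *Suppose that Condition 1 holds, $n/M\to r\in(1,\infty)$ and $0\le\gamma_n=o(M^{1/2})$.*

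*(i) If $r>\rho(G)$, there are $c,C>0$ such that, for large $n$, with probability at least $1-e^{-cn}$ the estimate $\widehat\Theta$ exists and $\operatorname{tr}\widehat\Theta\le CN$. Furthermore, in probability,*
$$N^{-1}Q_n(\widehat\Theta)\to\ell_G(r)<\infty .$$

*(ii) If $r<\rho(G)$, there is $\theta_0>0$, depending only on $G$ and $r$, with the following property. For every $\delta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn^2}$, either $\widehat\Theta$ does not exist or $\widehat\Sigma$ has at least $\theta_0N$ eigenvalues below $\delta$.*

When $\gamma_n>0$ the estimate always exists. Its average variance inflation factor $N^{-1}\operatorname{tr}\widehat\Theta$ then stays bounded above the threshold and diverges below it. Since $\rho(G)$ and $\ell_G$ are the same for every process satisfying Condition 1, they can be explored by simulating independent noise before any data are collected.

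Recall that $G$ is $k$-degenerate if every subgraph has a node of degree at most $k$.

**Theorem 3** *(i) If $G$ is $k$-degenerate, then $\omega(G)\le\rho(G)\le k+1$. In particular, $\rho(G)=\omega(G)$ for chordal graphs.*

*(ii) Every chordless cycle of length at least four has $\rho=2$.*

*(iii) For complete bipartite graphs, $\rho(K_{m,m})\to\infty$ as $m\to\infty$.*

Thus neither of Buhl's bounds gives the threshold in general. A cycle of scalars needs three observations for almost sure existence, whereas a cycle of functions needs asymptotically only two per component. Whenever $\rho(G)=\omega(G)$, the MLE never exists below the threshold.

We turn to the absolute limit on existence. Let $w_G(M)$ be the smallest $n$ for which the MLE exists with positive probability. For $M=1$ this is the weak threshold of Gross and Sullivant (2018), who bound it by the chromatic number $\chi(G)$.

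**Theorem 4** *Suppose that Condition 1 holds.*

*(i) The number $w_G(M)$ does not depend on the process. The limit $\rho_0(G)=\lim w_G(M)/M=\inf_M w_G(M)/M$ exists, and*
$$\omega(G)\le\rho_0(G)\le\min\{\chi(G),\rho(G)\}.$$

*(ii) Let $\Pi_1,\ldots,\Pi_p$ be projections in a von Neumann algebra with a faithful normal tracial state $\tau$. If $\Pi_j\Pi_l=0$ on the non-edges of $G$, then $\rho_0(G)\ge\sum_j\tau(\Pi_j)$.*

*(iii) No algorithm decides, given a graph $G$ and an integer $q$, whether $\rho_0(G)<q$.*

The bound in (ii) is a tracial form of the projective packing number (Roberson, 2013), a parameter from quantum information theory. Its proof parallels the inertia bound of Wocjan, Elphick and Abiad (2022). The Mermin–Peres magic square gives a graph on 24 nodes with $\omega=5$ and $\rho_0=6$. Part (iii) is specific to unbounded $M$: for each fixed $M$, quantifier elimination computes $w_G(M)$.

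## 4 Discussion

We conclude with three limitations. First, for the unpenalized MLE with $\rho_0(G)\le r<\rho(G)$, Theorem 2 proves breakdown but does not decide between non-existence and collapse. Nor do we determine the sample size needed for existence with probability exactly one.

Second, $p$ is fixed, and (3) has been evaluated in closed form only for special graphs.

Third, Condition 1 excludes dependence that persists at all frequencies, such as that between Brownian motions with constant non-zero correlation. We make no universality claim for such processes.

## A Proofs of Technical Details

For a positive semidefinite $N\times N$ matrix $S$ and $t\ge1$, define
$$f_t(S)=\min\{N^{-1}\operatorname{tr}(S\Omega):\Omega\in\mathcal L^+,\ \operatorname{tr}\Omega=N,\ \|\Omega\|\le t\},$$
$$\ell_t(S)=\max\{N^{-1}(\log\det T-\operatorname{tr}(ST)):T\in\mathcal L,\ t^{-1}I\preceq T\preceq tI\}.$$
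Write $f(S)$ for the first quantity without the norm constraint. For $\Omega\succeq0$, let $\Omega_{>x}$ be obtained by replacing its $\lfloor x\rfloor$ largest eigenvalues with zero.

We write $S\in\mathcal D(\theta,\eta,\delta)$ if some $\Omega\in\mathcal L^+$ satisfies
$$\operatorname{tr}\Omega=N,\qquad \operatorname{tr}\Omega_{>\theta N}\ge\eta N,\qquad \operatorname{tr}(S\Omega)\le\delta N. \tag{4}$$
The eigenvalues of $\Omega_{>\theta N}$ are at most $1/\theta$. Hence at least $\theta\eta N/2$ of them are at least $\eta/2$.

We use $\|\widehat R\|\le p$ and $\operatorname{tr}\widehat R=N$ freely. Lemmas 1–4 are stated and proved in Sections A.5–A.8.

### A.1 Proof of Theorem 1

Let $z_{jk}=n^{-1/2}(\xi_{ijk})_{i\le n}$, and let $\mathcal V_j$ be the column span of $U_j$.

**Step 1: low frequencies.** For fixed indices, $\langle z_{jk},z_{lk'}\rangle$ converges to the corresponding entry of $R$. The space $\mathcal V_j$ is the leading $M$-dimensional eigenspace of $\sum_k\lambda_{jk}z_{jk}z_{jk}^T$, whose trace is $O_P(1)$. The $(M+1)$th eigenvalue is therefore $O_P(1/M)$, and it bounds $\lambda_{jk}\operatorname{dist}(z_{jk},\mathcal V_j)^2$.

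Apply Gram–Schmidt to the projections of $z_{j1},z_{j2},\ldots$ on $\mathcal V_j$, and take the resulting vectors $u_{j1},\ldots,u_{jM}$ as the columns of $U_j$. This is the change of basis in the theorem, and (1) is equivariant under it. For each fixed $k$ we have $u_{jk}-z_{jk}\to0$ in probability. Also $u_{jk}\perp z_{j1},\ldots,z_{jm}$ whenever $k>m$.

**Step 2: high frequencies.** Fix $j\ne l$, $m$ and $\delta>0$, and put $\mathcal Z=\operatorname{span}(z_{j1},\ldots,z_{jm})$. Let $A$ be the event that some unit vector of $\mathcal V_j\cap\mathcal Z^\perp$ has a projection on $\mathcal V_l$ of norm greater than $\delta$.

Let $\mathbb P_m$ be the law under which the first $m$ scores of all nodes keep their joint distribution, while all remaining scores are independent. For the corresponding covariance $R^{(m)}$, the Gaussian divergence formula gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_m)\le n\epsilon_m,\qquad \epsilon_m=C\|R-R^{(m)}\|_{HS}^2\to0\quad(m\to\infty).$$
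Under $\mathbb P_m$, condition on $z_{j1},\ldots,z_{jm}$ and on all other nodes. The law of $\mathcal V_j\cap\mathcal Z^\perp$ is then invariant under rotations of $\mathcal Z^\perp$. This space and $\mathcal V_l$ both have dimension $o(n)$. Concentration on the sphere and a net argument give $\mathbb P_m(A)\le e^{-c\delta^2n}$ for large $n$, with $c$ absolute. The entropy inequality now yields
$$\limsup_n\mathbb P(A)\le\limsup_n\frac{n\epsilon_m+\log2}{c\delta^2n}=\frac{\epsilon_m}{c\delta^2}.$$
Letting $m\to\infty$, and using Step 1 and the compactness of $R-I$, we obtain $\|\widehat R\oplus I-R\|\to0$ in probability.

**Step 3: local inversion.** Let $\pi$ set the non-edge blocks to zero. Let $\mathcal L_\infty$ be the Banach space of bounded self-adjoint operators fixed by $\pi$, and let $\mathcal L_2$ be its Hilbert–Schmidt part. The derivative of $\Psi(T)=\pi(T^{-1})$ at $\Theta\in\mathcal L_\infty$ is $-\mathcal H$, where $\mathcal H\Delta=\pi(R\Delta R)$. On $\mathcal L_2$ the map $\mathcal H$ is coercive, hence invertible.

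Write $R=R_0+F$ with $F$ self-adjoint of finite rank and $\|R_0-I\|$ small. By a Neumann series, $\mathcal H_0\Delta=\pi(R_0\Delta R_0)$ is invertible on both $\mathcal L_\infty$ and $\mathcal L_2$. The difference $\mathcal H-\mathcal H_0$ maps $\mathcal L_\infty$ into $\mathcal L_2$. Thus $\mathcal H\Delta=0$ forces $\Delta\in\mathcal L_2$, and so $\Delta=0$. Surjectivity follows by solving with $\mathcal H_0$ and correcting the error in $\mathcal L_2$.

By the inverse function theorem, $\Psi$ is a homeomorphism from a neighbourhood $\mathcal U$ of $\Theta$ onto a neighbourhood of $\pi(R)$. We may assume that $\mathcal U$ consists of positive invertible operators.

**Step 4: identification.** Put $D=\pi(\widehat\Sigma\oplus I)$ if $\gamma_n>0$, and $D=\pi(\widehat R\oplus I)$ otherwise. By (2) and Step 2, $D\to\pi(R)$. With probability tending to one there is a unique $T\in\mathcal U$ with $\Psi(T)=D$, and $T\to\Theta$.

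Let $W$ change the sign of all coordinates after the $M$th at each node. Then $WDW=D$. Also $W\Theta W\to\Theta$, because $\Theta-I$ is compact. Local uniqueness gives $WTW=T$, so $T=T_1\oplus T_2$ with $T_1\in\mathcal L$ and $\|T_2-I\|\to0$. The matrix $T_1^{-1}$ agrees with $D$ on the diagonal and edge blocks. Uniqueness in finite dimensional covariance selection (Dempster, 1972) shows that $T_1=\widehat\Theta$.

Finally, the fitted cross-covariance operator is $H_j\widehat\Sigma_{jl}H_l^*$, where
$$H_jv=\sum_k\lambda_{jk}^{1/2}\langle z_{jk},U_jv\rangle\phi_{jk}.$$
By Step 1 and the summability of the $\lambda_{jk}$, the map $H_j$ converges in Hilbert–Schmidt norm to $e_k\mapsto\lambda_{jk}^{1/2}\phi_{jk}$. Together with $\widehat\Sigma\oplus I\to R$, this proves the last assertion. ∎

### A.2 Proof of Theorem 2

**Step 1: stability above the threshold.** Let $r>\rho(G)$, and choose $r'\in(1,r)$ with $f_G(r')>0$. Fix $L>0$, and take $\theta,\eta$ and $\widehat R'$ from Lemma 4.

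Suppose that $\widehat R'\in\mathcal D(\theta,\eta,\delta/\eta)$, and apply Lemma 2(ii) to the matrix in (4). This gives $\Omega'\in\mathcal L^+$ with
$$\operatorname{tr}\Omega'\ge\eta N,\qquad \operatorname{tr}(\widehat R'\Omega')\le(\delta/\eta+p^3/\nu)N.$$
Normalizing its trace, we get
$$f_t(\widehat R')\le\eta^{-1}(\delta/\eta+p^3/\nu),\qquad t=p^22^{\nu+1}/(\theta\eta).$$
Choose $\nu$ large and $\delta\le\eta$ small, so that this bound is below $f_G(r')/2$. By Lemmas 1 and 3, the event $\widehat R'\in\mathcal D(\theta,\eta,\delta/\eta)$ then has $\mathbb P_0$-probability at most $e^{-cM^2}$. Lemma 4 gives $\mathbb P_0\{f(\widehat R)\le\delta\}\le2e^{-LM}$.

Since $L$ was arbitrary, Lemma 1(i) provides $\delta>0$ with
$$\mathbb P\{f(\widehat R)\le\delta\}\le e^{-n} \tag{5}$$
for large $n$. Outside this event there is no stress, and (2) gives $\operatorname{tr}\widehat\Theta\le N/\delta$. Lemma 3 also gives $f_G(r)\ge\delta$, whence $\ell_G(r)\le\log(1/\delta)$.

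**Step 2: the limiting likelihood.** Work on the event $f(\widehat R)>\delta$. Write the unpenalized maximizer as $T=a\Omega$, with $\operatorname{tr}\Omega=N$ and $a\le1/\delta$. Apply Lemma 2(ii) to $\Omega$ with new parameters $\theta,\nu$, and put $T'=a\Omega'+\theta I$. Its spectrum lies in $[t^{-1},t]$ for a constant $t$.

We have $T'\succeq T_{>m}+\theta I$, and the $m$ largest eigenvalues of $T$ sum to at most $N/\delta$. For small $\theta$ it follows that
$$\log\det T-\log\det T'\le m\log\frac{N}{\theta\delta m}\le\theta N\log\frac1{\theta^2\delta},$$
$$\operatorname{tr}\{\widehat R(T'-T)\}\le\{p^3/(\delta\nu)+\theta\}N.$$
Both bounds are arbitrarily small multiples of $N$. So for every $\epsilon>0$ there is $t$ with $N^{-1}Q_n(\widehat\Theta)\le\ell_t(\widehat R)+\epsilon$.

Conversely, the penalty is at most $p^2\gamma_ntM^{1/2}=o(N)$ on matrices of norm at most $t$. Hence $N^{-1}Q_n(\widehat\Theta)\ge\ell_t(\widehat R)-o(1)$ for every $t$. Lemmas 1 and 3 complete the proof of (i).

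**Step 3: collapse below the threshold.** Let $r<r''<\rho(G)$, so that $f_G(r'')=0$. By Lemma 3, $f(\widehat R)\to0$ in $\mathbb P_0$-probability at the ratio $r''$. Apply Lemma 4 to the ratios $r<r''$ with $L=1$. It gives $\theta,\eta>0$ such that, at the ratio $r$,
$$\mathbb P_0\{\widehat R\in\mathcal D(\theta,\eta,\delta)\}\to1\quad\text{for every }\delta>0. \tag{6}$$

Fix $\delta$, take $\nu\ge p^3/\delta$, and set $t=p^22^{\nu+1}/\theta$. Let $F$ be the minimum of $N^{-1}\operatorname{tr}(\widehat R\Omega)$ over those $\Omega\in\mathcal L^+$ with $\|\Omega\|\le t$ that have at least $\theta\eta N/2$ eigenvalues of size at least $\eta/2$. By (6) and Lemma 2(ii), the $\mathbb P_0$-median of $F$ is eventually at most $2\delta$. By Lemma 1(ii), $F\le3\delta$ with $\mathbb P$-probability at least $1-e^{-cn^2}$.

On this event suppose that $\widehat\Sigma$ exists. For the minimizing $\Omega$, (2) gives
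$$\operatorname{tr}(\widehat\Sigma\Omega)\le3\delta N+p^2\gamma_ntM^{1/2}\le4\delta N.$$
The $\lceil\theta\eta N/2\rceil$ smallest eigenvalues of $\widehat\Sigma$ therefore sum to at most $8\delta N/\eta$. At least half of them are at most $32\delta/(\theta\eta^2)$. As $\delta$ is arbitrary, (ii) holds with $\theta_0=\theta\eta/4$. ∎

### A.3 Proof of Theorem 3

If $n<\omega(G)M$, a linear relation among the scores of a clique gives a stress. Theorem 2(i) therefore implies $\rho(G)\ge\omega(G)$.

For the upper bounds, suppose that $1<r<\rho(G)$. Represent the subspaces under $\mathbb P_0$ by independent standard Gaussian matrices $X_j\in\mathbb R^{n\times M}$, as in Lemma 4. By (6) and the congruence used in that lemma, we may choose realizations with $X^TX/M\in\mathcal D(\theta,\eta',\delta_M)$, where $\eta'>0$ is fixed and $\delta_M\to0$. By a diagonal argument, these realizations may also be assumed to have eventually each of countably many properties whose probabilities tend to one.

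Pad all matrices with zeros to a common size and pass to the tracial ultraproduct, with trace normalized by $1/M$. Sequences bounded in normalized trace norm define affiliated operators. These form a $*$-algebra, in which rank means the trace of the range projection. The matrices $X/M^{1/2}$ and those in (4) define elements $x=(x_1,\ldots,x_p)$ and $\Omega$. The operator $\Omega$ is positive, non-zero, and vanishes on non-edges. It satisfies $x\Omega=0$, because $M^{-3/2}\|X\Omega\|_1\le p\,\delta_M^{1/2}$, where $\|\cdot\|_1$ is the trace norm. Any collection of fewer than $r$ blocks of $x$ is jointly bounded below.

**(i)** Suppose $k+1<r<\rho(G)$. For a node $j$ of degree at most $k$, the equation $\sum_lx_l\Omega_{lj}=0$ has at most $k+1$ terms. Hence column $j$ of $\Omega$ vanishes, and so does row $j$. Deleting $j$ and repeating gives $\Omega=0$, a contradiction. A chordal graph is $(\omega-1)$-degenerate.

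**(ii)** Suppose $2<r<\rho(G)$. We first prove a volume estimate. Fix four nodes and $\kappa>0$. Call an $N\times2a$ matrix $W$ with orthonormal columns *admissible* if $\kappa M\le a\le M$, it is supported on these nodes, and each of its four blocks has rank at most $a$. We claim that, for some $\delta=\delta(\kappa,r)>0$, with probability tending to one,
$$\|XW\|_F\ge\delta M\quad\text{for every admissible }W. \tag{7}$$

The range of $W$ is specified by four $a$-dimensional subspaces of $\mathbb R^M$ and a $2a$-dimensional subspace of their direct sum. The Grassmannian of $d$-planes in $\mathbb R^{d'}$ has an operator norm $\delta$-net of size $(C/\delta)^{d(d'-d)}$ (Szarek, 1982). So these ranges have a $\delta$-net of size
$$(C/\delta)^{4a(M-a)+4a^2}=(C/\delta)^{4aM}.$$
On the event $\|X\|\le CM^{1/2}$, passing to the net changes $\|XW\|_F$ by at most $C\delta M$. For fixed $W$ the matrix $XW$ is standard Gaussian, so $\|XW\|_F\le C\delta M$ has probability at most $(C_\kappa\delta)^{2an}$. The union bound is $C_\kappa^{M^2}\delta^{2a(n-2M)}$, which is at most $e^{-M^2}$ for small $\delta$. Summing over $a$ proves (7). We include (7), for all $\kappa=1,1/2,1/3,\ldots$, among the properties of our realizations.

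Number the nodes along the cycle and put $B_{jl}=x_j\Omega_{jl}x_l^*$. The array $B$ has zero row and column sums, so $B_{j,j+1}-B_{j+1,j}$ does not depend on $j$.

Let $\alpha$ be the largest rank of an edge block of $\Omega$, attained, say, at $(1,2)$. Then $\alpha>0$, since otherwise $x_j\Omega_{jj}=0$ for all $j$ and $\Omega=0$. Let $F$ be the block column, supported on nodes $1,\ldots,4$, with entries
$$\Omega_{12}x_2^*,\qquad-\Omega_{21}x_1^*,\qquad-\Omega_{34}x_4^*,\qquad\Omega_{43}x_3^*.$$
Then $xF=0$, and each entry has rank at most $\alpha$. The first two entries together have rank $2\alpha$, because $(x_1,x_2)^*$ is onto.

Consequently there are four projections of trace $\alpha$, one at each node, whose sum dominates a projection of trace $2\alpha$ annihilated by $x$. Lifting these projections to matrices gives admissible $W$, with $a=\lfloor\alpha M\rfloor$, such that $\|XW\|_F/M\to0$ along the ultrafilter. This contradicts (7).

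**(iii)** Fix an integer $r\ge2$ and put $\alpha=1/r$. It suffices to prove $f_{K_{m,m}}(r)=0$ for large $m$, since Step 1 of Section A.2 shows that $f_G>0$ above $\rho(G)$.

Realize the projections on one side as $P_i=\alpha\sum_{a=0}^{r-1}h_i^a$, where $h_i$ generates the $i$th factor of the free product $\Gamma=\mathbb Z_r^{*m}$. Define
$$\Phi(Z)=m^{-1}\sum_iP_iZP_i,\qquad \Phi_0(Z)=\alpha^2Z+\alpha(1-\alpha)\tau(Z)1.$$
Let $F_i$ project $\ell^2(\Gamma)$ on the words that begin in the $i$th factor. For $a\ne0$ and any $b$, the unitary $V_i:w\mapsto h_i^awh_i^b$ sends every non-empty word not beginning in that factor to one that does. On the orthogonal complement of the identity, therefore,
$$\sum_iV_i=\sum_iV_iF_i+\sum_iF_iV_i(1-F_i),$$
and this operator has norm at most $2m^{1/2}$. The case $a=0$, $b\ne0$ is symmetric. Also $\|\Phi(1)-\alpha\|_2\le m^{-1/2}$. Hence $\|\Phi-\Phi_0\|\le3m^{-1/2}$ on $\ell^2(\Gamma)$.

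For large $m$, the equation $\Phi(Z)=1$ thus has the self-adjoint solution
$$Z=r\sum_{k\ge0}Z_k,\qquad Z_k=\{\Phi_0^{-1}(\Phi_0-\Phi)\}^k1.$$
Here $Z_0=1$, $\|Z_k\|_2\le(3r^2m^{-1/2})^k$, and $Z_k$ is supported on words with at most $2k$ syllables.

Haagerup's (1979) inequality gives $\|y\|\le(d+1)^{3/2}\|y\|_2$ for $y$ supported on words of length at most $d$ in any free group. The kernel of the homomorphism $\Gamma\to\mathbb Z_r$, $h_i\mapsto1$, is free on the elements $h_i^ah_1^{-a}$ with $i>1$ and $a\ne0$. Rewriting a word in these generators uses at most two letters per syllable. Splitting into the $r$ cosets gives
$$\|Z_k\|\le r^{1/2}(4k+3)^{3/2}\|Z_k\|_2.$$
For large $m$ we conclude that $\sum_{k\ge1}\|Z_k\|<1$, so $Z$ is bounded and positive.

The positive operators $D_i=m^{-1}P_iZP_i$ sum to $1$. Construct such operators on both sides of the graph. Set $\Omega_{ii}=D_i$, set $\Omega_{ij}=-D_iD_j$ for nodes on opposite sides, and let the other entries be zero. The columns $A=(D_i^{1/2})$ and $A'=(D_j^{1/2})$ of the two sides are isometries, and
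$$\Omega=\operatorname{diag}(D^{1/2})\begin{pmatrix}I&-AA'^*\\-A'A^*&I\end{pmatrix}\operatorname{diag}(D^{1/2})\succeq0.$$
Thus $\Omega$ is a non-zero element of $\mathcal L_r^+$. Its entries sum to zero, so $\tau_r(s\Omega)=0$. ∎

### A.4 Proof of Theorem 4

**(i)** Call $X\in\mathbb R^{n\times N}$ *stress free* if $X\Omega\ne0$ for every non-zero $\Omega\in\mathcal L^+$. This property is open, and it is preserved by invertible changes of basis within nodes. The score subspaces have full support under $\mathbb P_0$, and hence under the equivalent law $\mathbb P$. So $w_G(M)$ is the least number of rows of a stress free matrix.

The nodewise direct sum of two stress free matrices is stress free, because both diagonal parts of a stress would have to vanish. Hence $w_G$ is subadditive, and Fekete's lemma gives the limit.

The clique bound was noted in Section A.3, and $\rho_0\le\rho$ follows from Theorem 2(i). With $n=\chi(G)M$, assign mutually orthogonal frames to the colour classes. Then $\operatorname{tr}(\widehat R\Omega)=\operatorname{tr}\Omega$ on $\mathcal L$, so there is no stress.

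**(ii)** Suppose $n<M\sum_j\tau(\Pi_j)$. Any $X\in\mathbb R^{n\times N}$ defines a right module map
$$\bigoplus_j(\Pi_jL^2)^M\to(L^2)^n,\qquad (u_{jk})\mapsto\Big(\sum_{j,k}X_{i,jk}u_{jk}\Big)_{i\le n}.$$
The domain has the larger von Neumann dimension, so the kernel contains a non-zero element. The real part of the Gram matrix of its coordinates $u_{jk}$ is a stress for $X$.

**(iii)** Consider a system of $q$ non-empty linear equations over $\mathbb Z_2$. Its *solution group* is generated by an involution $y_v$ for each variable and a central involution $J$. Variables in a common equation commute, and the product of the variables in equation $i$ is $J^{b_i}$, where $b_i$ is its right-hand side. It is undecidable whether $J=1$ (Slofstra, 2020, together with Cleve, Liu and Slofstra, 2017).

We use the complement of the graph that Atserias et al. (2019) associate with the system. Its nodes are the pairs $(i,a)$, where $a$ is a satisfying assignment to the variables of equation $i$. Distinct nodes are adjacent when their assignments agree on shared variables. Since $\chi(G)\le q$, we have $\rho_0(G)\le q$. We show that $\rho_0(G)<q$ if and only if $J=1$.

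Suppose first that $J\ne1$. In the summand of the group von Neumann algebra on which $J=-1$, put
$$\Pi_{(i,a)}=\prod_{v\text{ in equation }i}\frac{1+(-1)^{a_v}y_v}{2}.$$
These projections are orthogonal on non-edges, and $\sum_a\Pi_{(i,a)}=1$ for every $i$. Part (ii) gives $\rho_0(G)=q$.

Conversely, suppose that $\rho_0(G)=q$. The following construction is modelled on the hierarchy of Navascués, Pironio and Acín (2008). Fix $d$, and index the $M$ coordinates of each node by the words $w$ of length at most $d$ in the alphabet of nodes. For vectors $u_{j,w}$ impose the linear equations
$$\sum_au_{(i,a),\emptyset}=\sum_au_{(1,a),\emptyset}\quad(i>1),\qquad \sum_au_{(i,a),jw}=u_{j,w}\quad(\text{all }i,j,\ |w|<d). \tag{8}$$
There are $(q-1)+q(M-1)=qM-1$ equations. As $w_G(M)\ge qM$, their coefficient matrix has a stress. Write it as the Gram matrix of vectors $u_{j,w}$. These vectors satisfy (8).

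Let $\Pi_j$ project on the span of the vectors $u_{j,w}$ at node $j$. These projections are orthogonal on non-edges. Put $\zeta=\sum_au_{(1,a),\emptyset}$, and let $\Pi_w$ denote the product of the projections along the word $w$. Induction on $|w|$ in (8) gives
$$u_{j,w}=\Pi_j\Pi_w\zeta,\qquad \sum_a\Pi_{(i,a)}\Pi_w\zeta=\Pi_w\zeta\qquad(|w|\le d).$$
In particular $\zeta\ne0$, and we normalize it.

Now let $d\to\infty$, take an ultraproduct of the Hilbert spaces, and restrict to the closed span of the vectors $\Pi_w\zeta$. On this non-zero space, $\sum_a\Pi_{(i,a)}=1$ for every $i$. For each equation, the operators
$$y_v^{(i)}=\sum_a(-1)^{a_v}\Pi_{(i,a)}$$
are commuting involutions with product $(-1)^{b_i}$. If equations $i$ and $i'$ share $v$, only consistent pairs contribute to $y_v^{(i)}y_v^{(i')}$. This product therefore equals $\sum_{a,a'}\Pi_{(i,a)}\Pi_{(i',a')}=1$, so $y_v^{(i)}=y_v^{(i')}$. We have a representation of the solution group with $J\mapsto-1$, and hence $J\ne1$. ∎

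### A.5 Lemma 1 and its Proof

**Lemma 1** *Suppose that Condition 1 holds and $n/M\to r>1$. Under $\mathbb P_0$, the column spans of the $U_j$ are independent and uniformly distributed. Moreover:*

*(i) There are $b,C>0$ such that $\mathbb P(A)\le e^{Cn}\mathbb P_0(A)^b$ for every event $A$.*

*(ii) Let $F$ be a function of these spans satisfying $|F(U)-F(U')|\le C'M^{-1/2}\|U-U'\|_F$. For each $\epsilon>0$ and large $M$, it lies within $\epsilon$ of its $\mathbb P_0$-median with probability at least $1-e^{-cM^2}$, under both $\mathbb P_0$ and $\mathbb P$. This applies to $f_t(\widehat R)$, to $\ell_t(\widehat R)$, and to the function $F$ of Section A.2.*

**Proof.** Each Gram matrix is invariant in law under orthogonal conjugation and almost surely has distinct eigenvalues. This proves the first assertion.

If $\mu_k$ are the eigenvalues of $R$, the likelihood ratio of one observation has $a$th moment
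$$\prod_k\mu_k^{(1-a)/2}\{a-(a-1)\mu_k\}^{-1/2}$$
under independence. For $a>1$ close to one, the logarithm of the $k$th factor is $O\{(\mu_k-1)^2\}$, so the product is finite. Hölder's inequality gives (i).

A 1-Lipschitz function on $SO(n)^p$ deviates from its median by $x$ with probability at most $Ce^{-cnx^2}$ (Meckes, 2019, Chapter 5). This gives (ii) under $\mathbb P_0$, and (i) transfers it to $\mathbb P$. Finally, $N^{-1}\operatorname{tr}(U\Omega U^T)$ is $2tN^{-1/2}$-Lipschitz in $U$ when $\|\Omega\|\le t$. Minima and maxima preserve this bound. ∎

### A.6 Lemma 2 and its Proof

Truncating eigenvalues destroys the zero pattern of a matrix. The next lemma restores it at small cost.

**Lemma 2** *(i) For every $A\succeq0$ there is $A^\sharp\in\mathcal L^+$ with*
$$A^\sharp\succeq A,\qquad\|A^\sharp\|\le p^2\|A\|,\qquad\operatorname{tr}(A^\sharp-A)\le p^2\max_{\text{non-edges}}\|A_{jl}\|_1.$$

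*(ii) Fix $\theta\in(0,1/2)$ and an integer $\nu\ge1$. For large $M$ and every $\Omega\in\mathcal L^+$ of trace $N$, there are $1\le m\le\theta N$ and $\Omega'\in\mathcal L^+$ with*
$$\Omega'\succeq\Omega_{>m},\qquad\|\Omega'\|\le p^22^{\nu+1}/\theta,\qquad\operatorname{tr}(\Omega'-\Omega_{>m})\le p^2N/\nu.$$

**Proof.** (i) For each non-edge $\{j,l\}$, put $B=A_{jl}$ and add to $A$, on these two nodes, the matrix
$$\begin{pmatrix}(BB^T)^{1/2}&-B\\-B^T&(B^TB)^{1/2}\end{pmatrix}\succeq0.$$
It has norm $2\|B\|$ and trace $2\|B\|_1$.

(ii) Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega$. The intervals $(m,2m]$ with $m=2^i\lfloor2^{-\nu}\theta N\rfloor$, $0\le i<\nu$, are disjoint. For one of them, $\sum_{m<k\le2m}\omega_k\le N/\nu$.

A non-edge block of $\Omega_{>m}$ is the negative of the same block of $\Omega-\Omega_{>m}$, so it has rank at most $m$. Its singular values are dominated by those of $\Omega_{>m}$. Its trace norm is therefore at most $N/\nu$. Since $\|\Omega_{>m}\|\le N/m\le2^{\nu+1}/\theta$, we may take $\Omega'=(\Omega_{>m})^\sharp$. ∎

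### A.7 Lemma 3 and its Proof

**Lemma 3** *Let $n/M\to r>1$ and $\epsilon>0$. Each of the following inequalities holds with $\mathbb P_0$-probability tending to one.*

*(i) For every fixed $t$: $f_t(\widehat R)\ge f_G(r)-\epsilon$ and $\ell_t(\widehat R)\le\ell_G(r)+\epsilon$.*

*(ii) For some fixed $t$: $f_t(\widehat R)\le f_G(r)+\epsilon$ and, if $\ell_G(r)<\infty$, $\ell_t(\widehat R)\ge\ell_G(r)-\epsilon$.*

**Proof.** Independent uniformly distributed projections are asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006). Hence the joint moments of $\widehat R$ and the $p$ node projections converge in probability to those of $s$ and the corresponding projections $e_j\in\mathcal M_r$. These elements generate $\mathcal M_r$. Passing to subsequences, we may assume that the convergence holds for a deterministic sequence. The rest combines Lemma 2 with a standard conditional expectation argument.

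(i) The tracial ultraproduct of the matrix algebras contains a copy of $\mathcal M_r$. The optimizers are bounded in norm, so they define an element of the ultraproduct. Apply to it the trace preserving conditional expectation onto $\mathcal M_r$. This map preserves positivity, the zero blocks and the pairing with $s$. By Jensen's inequality it does not decrease the trace of the logarithm. The result is feasible for the limiting problem, which proves both bounds.

(ii) Take $\Omega\in\mathcal L_r^+$, and approximate $\Omega^{1/2}$ in $L^2(\tau_r)$ by a polynomial $y$ in $s,e_1,\ldots,e_p$. Then $y^*y$ approximates $\Omega$ in $L^1(\tau_r)$. Evaluate $y^*y$ on the matrices, and let $A$ be its entrywise real part. This matrix is positive semidefinite and bounded uniformly in $M$. Its non-edge blocks have small normalized trace norm.

By Lemma 2(i), $N^{-1}\operatorname{tr}A^\sharp$ and $N^{-1}\operatorname{tr}(\widehat RA^\sharp)$ are eventually as close as we wish to $\tau_r(\Omega)$ and $\tau_r(s\Omega)$. Normalizing the trace proves the first bound.

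For the second, write a nearly optimal $T$ as $aI+\Omega$ with $a>0$ and $\Omega\in\mathcal L_r^+$, and use $aI+A^\sharp$. The functional $\tau_r\{\log(a+\cdot)\}$ is Lipschitz in $L^1$ on positive elements. Neither taking the real part nor passing from $A$ to $A^\sharp$ decreases the log determinant. ∎

### A.8 Lemma 4 and its Proof

**Lemma 4** *Let $n'/M\to r'$ and $n/M\to r$, where $1<r'<r$. Let $\widehat R'$ and $\widehat R$ be based on $n'$ and $n$ subjects. There is $\theta\in(0,1/2)$ such that, for every $L>0$, some $\eta>0$ satisfies*
$$\mathbb P_0\{f(\widehat R)\le\delta\}\le\mathbb P_0\{\widehat R'\in\mathcal D(\theta,\eta,\delta/\eta)\}+e^{-LM}$$
*for all $\delta\in(0,\eta]$ and large $M$.*

The point is that $\theta$ and $\eta$ do not depend on $\delta$.

**Proof.** We use the following fact. Let $A$ be a $k\times d$ standard Gaussian matrix with $k\asymp M$ and $k\ge(1+c)d$. Then there is $b\ge1$ such that all singular values of $A/M^{1/2}$ lie in $[b^{-1},b]$, except with probability $e^{-2LM}$. The upper bound is Gaussian concentration. For the lower bound, a net argument bounds the probability of a singular value below $a$, on the event where the upper bound holds, by $(C/a)^d(Ca)^k$.

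**Step 1: Gaussian coordinates.** Represent the score subspaces as the column spans of the blocks of a standard Gaussian matrix $X\in\mathbb R^{n\times N}$. Let $X'$ consist of its first $n'$ rows, and put $S=X^TX/M$ and $S'=X'^TX'/M$. These matrices are congruent to $\widehat R$ and $\widehat R'$ through block diagonal matrices. By the fact above, we may assume that those matrices have singular values in $[b^{-1},b]$. Then $f(S)\le b^2f(\widehat R)$, and
$$S'\in\mathcal D(\theta,\eta_0,\delta')\quad\text{implies}\quad\widehat R'\in\mathcal D(\theta,\eta_0/b^4,b^2\delta').$$

Put $\epsilon=\min\{1,(r-r')/2\}$ and $\theta=\epsilon/(4p)$. Let $Y$ consist of $k=\lceil\epsilon M\rceil$ further rows of $X$. It is independent of $X'$, and $S\succeq S'+Y^TY/M$. Choose $\eta_0\in(0,1/2)$ so small that
$$b^{-1}(1-2\eta_0)^{1/2}-b(2\eta_0)^{1/2}>\eta_0^{1/2}. \tag{9}$$

**Step 2: a common subspace.** Let $\delta'\le\eta_0$. Condition on $X'$, and suppose that $S'\notin\mathcal D(\theta,\eta_0,\delta')$. Consider the compact convex set
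$$\mathcal A=\{\Omega\in\mathcal L^+:\operatorname{tr}\Omega=N,\ \operatorname{tr}(S'\Omega)\le\delta'N\}.$$
If it is empty, then $f(S)>\delta'$. Otherwise, every $\Omega\in\mathcal A$ satisfies
$$\min\{\operatorname{tr}((I-W)\Omega):0\preceq W\preceq I,\ \operatorname{tr}W\le\lfloor\theta N\rfloor\}=\operatorname{tr}\Omega_{>\theta N}<\eta_0N.$$
By the minimax theorem, a single such $W$ satisfies $\operatorname{tr}((I-W)\Omega)\le\eta_0N$ for all $\Omega\in\mathcal A$.

Let $\Pi$ be the spectral projection of $W$ on $[1/2,1]$. It depends only on $X'$, and its rank is at most $2\theta N\le k/2$. Since $I-\Pi\preceq2(I-W)$, we have $\operatorname{tr}((I-\Pi)\Omega)\le2\eta_0N$ throughout $\mathcal A$.

**Step 3: the additional subjects.** Except with conditional probability $2e^{-2LM}$, the matrix $Y/M^{1/2}$ has norm at most $b$ and is bounded below by $b^{-1}$ on the range of $\Pi$. Here $b$ is taken large enough, before $\eta_0$ is chosen, to serve in both Steps 1 and 3. By (9), every $\Omega\in\mathcal A$ then satisfies
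$$\|Y\Omega^{1/2}\|_F\ge\|Y\Pi\Omega^{1/2}\|_F-\|Y(I-\Pi)\Omega^{1/2}\|_F>(\eta_0MN)^{1/2}.$$
Thus $\operatorname{tr}(S\Omega)>\delta'N$ on $\mathcal A$. The same holds for the other elements of $\mathcal L^+$ with trace $N$, because $S\succeq S'$. Hence $f(S)>\delta'$.

Taking $\delta'=b^2\delta$ and $\eta=\eta_0/b^4$ completes the proof. ∎
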